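\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\KK}{\bar K}
\newcommand{\nb}{\mathrm{ne}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}

\title{A short proof of consistent neighborhood selection\\ in a latent variable block model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the recovery of dependence between the blocks of a random network. \citet{WP} proved that Lasso-based neighborhood selection finds the graph of a latent Gaussian model, even though the latent variables must be estimated from edge counts. We give a short proof of their theorem. It compares the Lasso with its population version, and it uses an upper bound on the degrees that is implicit in the assumptions. What remains is scalar concentration and the Cauchy--Schwarz inequality. The proof allows smaller blocks than the original theorem and covers an unknown mean without further conditions. Dantzig-type selectors are treated as well.
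\end{abstract}

\section{Introduction}

The edges of a social network are seldom independent. Models for their dependence include the Markov graphs of \citet{FS} and the locally dependent graphs of \citet{SH}, where dependence is confined to blocks of nodes. \citet{WP}, henceforth WP, model dependence \emph{between} blocks. The nodes of an undirected network are divided into $K$ known blocks, with node $i$ in block $z[i]\in\KK=\{1,\dots,K\}$. Given a random symmetric matrix $(p_{kl})$, the edge indicators are independent, with
\begin{equation}\label{eq:model1}
Y_{ij}\sim\mathrm{Bernoulli}(p_{z[i],z[j]}),\qquad i<j .
\end{equation}
The log odds $\eta_k=\log\{p_{kk}/(1-p_{kk})\}$ satisfy
\begin{equation}\label{eq:model2}
\eta=(\eta_1,\dots,\eta_K)^T\sim N(\mu,\Sigma),\qquad \mu=X\beta,
\end{equation}
where $X$ is a matrix of covariates and $\Sigma=(\sigma_{ab})$ has inverse $D=(d_{ab})$. From $n$ independent copies of the network one wants to find
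\[
E=\{(a,b):a\ne b,\ d_{ab}\ne0\}.
\]

Since $\eta$ is latent, WP apply the nodewise Lasso of \citet{MB} to empirical log odds. Their main result (WP, Theorem 3.1) is that this recovers $E$ with probability $1-O(\exp(-c(\log n)^2))$. The regressions involved have a non-Gaussian design that is not independent of the noise.

The proof in WP carries the estimation error through the argument of Meinshausen and B\"uhlmann. Signs are obtained from a family of Lasso problems with one frozen coordinate, using orthogonal decompositions of residuals. False inclusions require a separate conditional independence argument. For exactly Gaussian data, the standard alternative is the primal--dual witness method of \citet{Wai}; see also \citet{JM}. There one conditions on the active columns and estimates the inverse of their Gram matrix by results on Gaussian random matrices. Results for contaminated designs, such as those of \citet{SFT}, use different assumptions, including an irrepresentable condition that involves the measurement error.

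Our proof also constructs a witness. It needs neither conditioning on the design nor random matrix theory, for the following two reasons. Write $s$ for the largest degree of the graph, $\lambda$ for the penalty, and $\delta$ for the accuracy of a single empirical covariance. The assumptions give $\sqrt s\,\delta=o(\lambda)$.
\begin{enumerate}
\item[(i)] They also force $\sqrt s\,\lambda\to0$, because a coefficient vector of bounded length cannot have many large entries. Hence $s\delta\to0$, and entrywise bounds control the Gram matrix of each neighborhood.
\item[(ii)] We expand around the population Lasso solution instead of the true coefficients. Its residual is one fixed Gaussian variable, so it satisfies the empirical optimality conditions up to scalar fluctuations and the estimation error. The necessary correction has size $O(\sqrt s\,\delta)=o(\lambda)$. This single estimate excludes both missed and false edges.
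\end{enumerate}

The witness idea goes back to \citet{Fu}, \citet{ZY} and \citet{Wai}. The population Lasso is not new either. \citet{MB} use it to interpret their stability assumption, \citet{JM} compare its signed support with that of the Lasso, and \citet{vdG} bounds the prediction distance between the two, which is the comparison closest to (ii). A related splitting of the inactive correlations occurs in \citet{MP}. Our contribution is to combine this comparison with (i), which makes the whole proof elementary and lets the estimation error depend on the latent variables in an arbitrary way.

Section~\ref{sec:facts} collects notation and three standard facts. Section~\ref{sec:sel} states the results and compares them with those of WP. The proofs are in Appendix~\ref{sec:proofs}. The estimators are those of WP, to which we refer for simulations.

\section{Some preliminary facts}\label{sec:facts}

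For $x,y\in\mathbb R^n$ let $\ip xy=x^Ty/n$ and $\|x\|_n^2=\ip xx$. The largest absolute entry of a vector or matrix $A$ is $|A|_\infty$, and the largest absolute row sum of a matrix is $\|A\|_\infty$. The unit vectors of $\mathbb R^K$ are $e_a$. We write $a_n\asymp b_n$ if $a_n/b_n$ is eventually bounded away from $0$ and $\infty$. An event holds \emph{with high probability} if it fails with probability $O(\exp(-c(\log n)^2))$ for some $c>0$. This property survives the intersection of polynomially many events with common constants.

Let $\nb_a=\{b\ne a:d_{ab}\neq0\}$. For $A\subset\KK\setminus\{a\}$, let $\theta^{a,A}\in\mathbb R^K$ be the coefficient vector of the regression of $\eta_a$ on $\eta_A$. It equals $(\Sigma_{AA})^{-1}\Sigma_{Aa}$ on $A$ and vanishes elsewhere. Put $\theta^a=\theta^{a,\KK\setminus\{a\}}$.

\begin{fact}\label{f:reg}
For $b\in J\subset\KK$, row $b$ of $\Sigma_{JJ}^{-1}=(\Sigma_{JJ})^{-1}$ is the restriction to $J$ of
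\[
(e_b-\theta^{b,J\setminus\{b\}})\big/\var(\eta_b\mid\eta_{J\setminus\{b\}}).
\]
\end{fact}

Indeed, a regression residual is uncorrelated with the regressors, and its covariance with the response is its own variance. Taking $J=\KK$ gives $d_{aa}^{-1}=\var(\eta_a\mid\eta_{\KK\setminus\{a\}})$ and
\begin{equation}\label{eq:normal}
\theta^a_b=-d_{ab}/d_{aa},\qquad \big(\Sigma(e_a-\theta^a)\big)_b=0\qquad(b\ne a).
\end{equation}
In particular, $\theta^a$ has support $\nb_a$ and equals $\theta^{a,\nb_a}$.

\begin{fact}\label{f:conc}
Let $(x_t,y_t)$, $t=1,\dots,n$, be i.i.d.\ centered Gaussian pairs whose components have variance at most $2$. For $0<\delta\le1$,
\[
P\big(|\ip xy-\E\ip xy|>\delta\big)\le4\exp(-n\delta^2/128).
\]
\end{fact}

To see this, write $4\ip xy=\|x+y\|_n^2-\|x-y\|_n^2$. Each term is a $\chi_n^2/n$ variable times a constant in $[0,8]$. Now use $P(|\chi^2_n-n|\ge2\sqrt{nu}+2u)\le2e^{-u}$ \citep[Lemma 1]{LM} with $u=n\delta^2/128$, for which $2\sqrt{nu}+2u\le n\delta/4$.

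\begin{fact}\label{f:kkt}
Let $F(\theta)=\|y-A\theta\|_n^2+\lambda\|\theta\|_1$. Let $\wh\theta$ have support $J$, suppose that the columns $A_b$, $b\in J$, are linearly independent, and put $g_b=2\ip{A_b}{y-A\wh\theta}$. If $g_b=\lambda\sign(\wh\theta_b)$ for $b\in J$ and $|g_b|<\lambda$ for $b\notin J$, then $\wh\theta$ is the unique minimizer of $F$.
\end{fact}

This follows by expanding the square: for $h\ne0$,
\[
F(\wh\theta+h)-F(\wh\theta)\ge\|Ah\|_n^2+\sum_{b\notin J}(\lambda-|g_b|)|h_b|>0 .
\]

\section{Neighborhood selection}\label{sec:sel}

We observe $n$ independent networks from \eqref{eq:model1}--\eqref{eq:model2}, with latent vectors $\eta^{(1)},\dots,\eta^{(n)}$. The model may depend on $n$. Until Section~\ref{sec:ext}, $\beta$, and hence $\mu$, is known.

\subsection{The error in the estimated log odds}

Let $m_k$ be the number of pairs of nodes in block $k$, and $m_{\min}=\min_km_k$. Let $\wt p_k^{(t)}$ be the fraction of these pairs that are joined in network $t$, and let $\wt\eta_k^{(t)}\in[-\infty,\infty]$ be its log odds. The estimate $\wh\eta_k^{(t)}$ is the truncation of $\wt\eta_k^{(t)}$ to $[-T_n,T_n]$. Define the $n\times K$ matrices
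\[
G=(\eta_k^{(t)}-\mu_k)_{t,k},\qquad Z=(\wh\eta_k^{(t)}-\mu_k)_{t,k},\qquad R=Z-G,
\]
with columns $G_k,Z_k,R_k$. Only $Z$ is observed. The rows of $G$ are i.i.d.\ $N(0,\Sigma)$. The next lemma is an asymptotic form of Lemma 3.1 of WP, and we prove it from the same two tail bounds.

\begin{lemma}\label{l:err}
Suppose that $K$ grows at most polynomially in $n$, that $\sigma_{kk}=1$ for all $k$, and that $\max_k|\mu_k|=o(\log n)$. Let $T_n\asymp\log n$ and $m_{\min}^{-1}=O(n^{-\nu})$. If $0<q<\nu/2$, then $|R|_\infty\le n^{-q}$ with high probability.
\end{lemma}

Nothing else about $R$ will be used.

\subsection{Edge selection with the Lasso}

For each $a\in\KK$ consider
\begin{equation}\label{eq:lasso}
\min_{\theta:\,\theta_a=0}\ \|Z_a-Z\theta\|_n^2+\lambda_n\|\theta\|_1,
\end{equation}
and let $\wh\nb_a$ be the support of a solution. The estimate $\wh E^{\rm lasso}$ consists of the pairs $(a,b)$ with $a\in\wh\nb_b$ and $b\in\wh\nb_a$. All results also hold with ``or'' in place of ``and''.

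Assumption A1 below is that of WP, and its first five items come from \citet{MB}. The constants do not depend on $n$.
\begin{itemize}
\item[A1] \emph{The latent Gaussian model.}
\begin{enumerate}
\item \emph{Dimension:} $K=O(n^\gamma)$ for some $\gamma>0$.
\item \emph{Nonsingularity:} $\var(\eta_a)=1$ and $\var(\eta_a\mid\eta_{\KK\setminus\{a\}})\ge\upsilon^2$ for all $a$, where $\upsilon>0$.
\item \emph{Sparsity:} (a) $\max_a|\nb_a|=O(n^\kappa)$ with $0\le\kappa<1$; (b) $\|\theta^{b,\nb_a\setminus\{b\}}\|_1\le\vartheta<\infty$ for all $(a,b)\in E$.
\item \emph{Partial correlations:} for some $c_0>0$ and $0<\xi\le1$, the numbers $\pi_{ab}=-d_{ab}/\sqrt{d_{aa}d_{bb}}$ satisfy $|\pi_{ab}|\ge c_0n^{-(1-\xi)/2}$ for all $(a,b)\in E$.
\item \emph{Stability:} for some $\varrho<1$ and all $a$ and $b\notin\nb_a\cup\{a\}$,
\[
\Big|\sum_{k\in\nb_a}\sign(\theta^a_k)\,\theta_k^{b,\nb_a}\Big|\le\varrho .
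\]
\item \emph{Mean:} $\max_k|\mu_k|=o(\log n)$.
\end{enumerate}
\item[A2$'$] \emph{Block size.} $m_{\min}^{-1}=O(n^{-\nu})$ for some $\nu>0$.
\end{itemize}

\begin{theorem}\label{t:lasso}
Assume A1 and A2$'$, and let
\begin{equation}\label{eq:eps}
\kappa+\max\{0,1-\nu\}<\epsilon<\xi .
\end{equation}
Let $T_n\asymp\log n$ and $\lambda_n\asymp n^{-(1-\epsilon)/2}$. Then, with high probability, for every $a$ problem \eqref{eq:lasso} has a unique solution, whose sign vector is that of $\theta^a$. In particular, for some $c>0$,
\[
P(\wh E^{\rm lasso}=E)=1-O\big(\exp(-c(\log n)^2)\big).
\]
\end{theorem}

\begin{remark}
This contains Theorem 3.1 of WP, which assumes $\nu>\max\{4-4\xi,\,2-2\xi+2\kappa\}$ and
\[
\max\Big\{\kappa,\ \frac{4-\xi-\nu}3,\ \frac{2+2\kappa-\nu}2\Big\}<\epsilon<\xi .
\]
The last entry of the maximum requires $\nu>2(1+\kappa-\epsilon)$, a positive number since $\epsilon<1$. Condition \eqref{eq:eps} requires only $\kappa<\epsilon<\xi$ and $\nu>1+\kappa-\epsilon$.
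\end{remark}

\subsection{Edge selection with Dantzig-type selectors}

WP also study a class that includes the selectors of \citet{CT} and \citet{RT}. Given nondecreasing functions $\lambda_{a,n}$ on $[0,\infty)$, let $\wt\theta^a$ be any solution of
\begin{equation}\label{eq:ds}
\min\Big\{\|\theta\|_1:\ \theta_a=0,\ \max_{b\ne a}|\ip{Z_b}{Z_a-Z\theta}|\le\lambda_{a,n}(\|\theta\|_1)\Big\}.
\end{equation}
Estimate $\nb_a$ by $\{b:|\wt\theta^a_b|>t_n\lambda_{a,n}(\|\wt\theta^a\|_1)\}$, where $t_n\to\infty$ and $t_n=O(\log n)$, and form $\wh E^{\rm ds}$ from these sets as before.
\begin{itemize}
\item[B] Assumptions A1.1, A1.2, A1.4 and A1.6 hold, and $\|D\|_\infty\le B$ for a constant $B$.
\end{itemize}

\begin{theorem}\label{t:ds}
Assume B and A2$'$. Let $\max\{0,1-\nu\}<\epsilon<\xi$ and $T_n\asymp\log n$. Suppose that, for some $c_1>0$ and all large $n$, $\min_a\lambda_{a,n}(0)\ge c_1n^{-(1-\epsilon)/2}$, and that
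\[
\max_a\lambda_{a,n}(\|\theta^a\|_1)=o\big(n^{-(1-\xi)/2}/\log n\big).
\]
Then $\wh E^{\rm ds}=E$ with high probability.
\end{theorem}

\begin{remark}
Theorem 3.2 of WP assumes in addition A1.3(a) with $\kappa<1/2$, and $\epsilon>1+2\kappa-\nu$. We avoid a degree bound by using the argument of \citet{CLL} for the CLIME estimator; see also \citet{Yu} for the nodewise Dantzig selector.
\end{remark}

\subsection{Extension to an unknown mean}\label{sec:ext}

If $\beta$ is unknown, replace $\mu_k$ by $n^{-1}\sum_t\wh\eta_k^{(t)}$ in the definition of $Z$.

\begin{corollary}\label{c:mean}
Theorems~\ref{t:lasso} and~\ref{t:ds} hold for the resulting selectors under the same assumptions.
\end{corollary}

This contains Corollaries 3.1 and 3.2 of WP. The first of these has the further conditions $\xi>3/4$ and $\epsilon>\max\{\kappa+1/2,\,1-\xi/3\}$, which are therefore not needed.

\section{Appendix: proofs}\label{sec:proofs}

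Throughout, $n$ is large, and all $O(\cdot)$ and $o(\cdot)$ terms stand for deterministic bounds that are uniform in the indices $a,b,k,t$.

\subsection{Proof of Lemma~\ref{l:err}}

Fix $0<\alpha<\nu/2-q$ so small that $\alpha\log n\le T_n$. Consider one pair $(k,t)$, drop these indices, and write $p$ for $p_{kk}^{(t)}$. Since $|\mu_k|\le\frac\alpha2\log n$, the Gaussian tail bound gives
\[
P(|\eta|>\alpha\log n)\le2\exp(-\alpha^2(\log n)^2/8).
\]
Given $p$, the variable $m_k\wt p$ is binomial, so the inequality of \citet{Ho} gives
\[
P\big(|\wt p-p|>m_k^{-1/2}\log n\big)\le2\exp(-2(\log n)^2).
\]
With high probability none of these $2nK$ events occurs. Then $\min\{p,1-p\}\ge n^{-\alpha}/2$, so both $\wt p/p$ and $(1-\wt p)/(1-p)$ are $1+O(n^{\alpha-\nu/2}\log n)=1+o(n^{-q})$. Taking logarithms and subtracting yields $\wt\eta-\eta=o(n^{-q})$. As $|\eta|\le T_n$, truncation does not increase this error. \qed

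\subsection{Proof of Theorem~\ref{t:lasso}}

Write $\lambda=\lambda_n$ and $s=\max\{1,\max_a|\nb_a|\}$. By \eqref{eq:eps} we can choose $q$ with $1+\kappa-\epsilon<2q<\min\{1,\nu\}$. Put $\delta=n^{-q}$. By A1.3(a),
\begin{equation}\label{eq:scale1}
\sqrt s\,\delta=o(\lambda).
\end{equation}
For a node $a$ we write $J=\nb_a$. If $J$ is empty, all vectors supported in $J$ are zero and all sums over $J$ vanish.

\medskip\noindent\emph{Step 1: the degrees are small.}
By A1.2 we have $1\le d_{kk}\le\upsilon^{-2}$ for all $k$. So \eqref{eq:normal} and A1.4 give
\begin{equation}\label{eq:min}
|\theta^a_b|=|\pi_{ab}|\sqrt{d_{bb}/d_{aa}}\ge c_0\upsilon\,n^{-(1-\xi)/2}\qquad(b\in J).
\end{equation}
Conditioning on fewer variables cannot decrease a Gaussian conditional variance. Hence Fact~\ref{f:reg}, A1.2 and A1.3(b) give $\|\Sigma_{JJ}^{-1}\|_\infty\le M:=(1+\vartheta)/\upsilon^2$. The eigenvalues of $\Sigma_{JJ}^{-1}$ are then at most $M$, so
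\begin{equation}\label{eq:eig}
\|h\|_2^2\le M\,h^T\Sigma h\qquad\text{for $h$ supported in $J$}.
\end{equation}
Since $(\theta^a)^T\Sigma\theta^a\le\var(\eta_a)=1$, we get $\|\theta^a\|_2^2\le M$. Comparison with \eqref{eq:min} shows that $s=O(n^{1-\xi})$. Using $\epsilon<\xi$, and then \eqref{eq:scale1}, we obtain
\begin{equation}\label{eq:scale2}
\sqrt s\,\lambda\to0,\qquad s\delta\to0 .
\end{equation}

\medskip\noindent\emph{Step 2: the population Lasso.}
For $b\ne a$ let $\zeta_b=\Sigma_{bJ}\Sigma_{JJ}^{-1}\sign(\theta^a_J)$. Then $\zeta_b=\sign(\theta_b^a)$ if $b\in J$, and $|\zeta_b|\le\varrho$ otherwise, by A1.5. Let $u$ be supported in $J$ with $u_J=\frac\lambda2\Sigma_{JJ}^{-1}\sign(\theta_J^a)$, and put
\[
\theta^*=\theta^a-u,\qquad r_a=G(e_a-\theta^*).
\]
The vector $\theta^*$ is deterministic. By Step 1,
\begin{equation}\label{eq:star}
|u|_\infty\le M\lambda/2,\qquad \|\theta^*\|_1\le\sqrt{Ms}+Ms\lambda/2=O(\sqrt s).
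\end{equation}
By \eqref{eq:normal}, $\E\ip{G_b}{r_a}=(\Sigma u)_b=\lambda\zeta_b/2$ for $b\ne a$, and the entries of $r_a$ have variance
\[
d_{aa}^{-1}+u^T\Sigma u\le1+Ms\lambda^2/4\le2 .
\]

\medskip\noindent\emph{Step 3: one event.}
Apply Fact~\ref{f:conc} to all pairs, distinct or not, from the $2K$ vectors $G_1,\dots,G_K,r_1,\dots,r_K$. Since $n\delta^2$ is a positive power of $n$, with high probability all their inner products are within $\delta$ of their means. By Lemma~\ref{l:err}, also $|R|_\infty\le\delta$ with high probability. We work on the intersection of these events; the rest of the proof is deterministic.

We have $\|R_b\|_n\le\delta$, and the vectors $G_b$, $Z_b=G_b+R_b$ and $r_a$ have $\|\cdot\|_n$-norm at most $2$. The Cauchy--Schwarz inequality therefore gives
\begin{align}
|\ip{Z_b}{Z_k}-\sigma_{bk}|&\le5\delta\qquad(b,k\in\KK),\label{eq:gram}\\
|\ip{Z_b}{r_a}-\lambda\zeta_b/2|&\le3\delta\qquad(b\ne a).\label{eq:score}
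\end{align}
If $h$ is supported in $J$, then $\|h\|_1^2\le s\|h\|_2^2$. So \eqref{eq:gram}, \eqref{eq:eig} and \eqref{eq:scale2} yield
\begin{equation}\label{eq:re}
\|Zh\|_n^2\ge h^T\Sigma h-5\delta\|h\|_1^2\ge(M^{-1}-5s\delta)\|h\|_2^2\ge\|h\|_2^2/(2M).
\end{equation}

\medskip\noindent\emph{Step 4: the correction.}
By \eqref{eq:re} the columns $Z_b$, $b\in J$, are linearly independent. Hence there is a vector $\wh\theta$, supported in $J$, that solves the linear equations
\begin{equation}\label{eq:witness}
\ip{Z_b}{Z_a-Z\wh\theta}=\lambda\zeta_b/2\qquad(b\in J).
\end{equation}
Put $\Delta=\wh\theta-\theta^*$ and $w=R(e_a-\theta^*)$. Then
\begin{equation}\label{eq:resid}
Z_a-Z\wh\theta=r_a+w-Z\Delta,\qquad \|w\|_n\le\delta(1+\|\theta^*\|_1)=O(\sqrt s\,\delta)=o(\lambda).
\end{equation}
From \eqref{eq:score} and \eqref{eq:witness} we get $|\ip{Z_b}{Z\Delta-w}|\le3\delta$ for $b\in J$. Multiply by $|\Delta_b|$, sum over $J$, and use \eqref{eq:re}:
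\[
\|Z\Delta\|_n^2\le\ip{Z\Delta}{w}+3\delta\|\Delta\|_1\le\big(\|w\|_n+3\delta\sqrt{2Ms}\big)\|Z\Delta\|_n .
\]
By \eqref{eq:scale1}, this proves $\|Z\Delta\|_n=o(\lambda)$.

Both halves of the theorem now follow. First, by \eqref{eq:star} and \eqref{eq:re},
\[
|\wh\theta-\theta^a|_\infty\le|u|_\infty+\|\Delta\|_2=O(\lambda)=o(n^{-(1-\xi)/2}),
\]
so $\sign(\wh\theta)=\sign(\theta^a)$ by \eqref{eq:min}. Second, for $b\notin J\cup\{a\}$, \eqref{eq:score} and \eqref{eq:resid} give
\[
2|\ip{Z_b}{Z_a-Z\wh\theta}|\le\varrho\lambda+6\delta+4\|w-Z\Delta\|_n=\varrho\lambda+o(\lambda)<\lambda .
\]
Together with \eqref{eq:witness}, these are the conditions of Fact~\ref{f:kkt} for the response $Z_a$ and the columns $Z_b$, $b\neq a$. Thus $\wh\theta$ is the unique solution of \eqref{eq:lasso}. The event of Step 3 is the same for all $a$, so on it $\wh\nb_a=\nb_a$ for every $a$, and $\wh E^{\rm lasso}=E$. \qed

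\subsection{Proof of Theorem~\ref{t:ds}}

Let $\delta=n^{-q}$ with $1-\epsilon<2q<\min\{1,\nu\}$, so that $5B\delta\le\lambda_{a,n}(0)$ for all $a$. Lemma~\ref{l:err} and Fact~\ref{f:conc}, applied to the columns of $G$ alone, show as above that \eqref{eq:gram} holds with high probability. We work on this event. The bound \eqref{eq:min} also holds, as it used only A1.2 and A1.4.

By \eqref{eq:normal} and $d_{aa}\ge1$, we have $1+\|\theta^a\|_1\le B$. Therefore every $\theta$ with $\|\theta\|_1\le\|\theta^a\|_1$ satisfies, by \eqref{eq:normal} and \eqref{eq:gram},
\begin{equation}\label{eq:ds1}
\big|\ip{Z_b}{Z_a-Z\theta}-(\Sigma(\theta^a-\theta))_b\big|\le5\delta(1+\|\theta\|_1)\le\lambda_{a,n}(0)\qquad(b\ne a).
\end{equation}
Taking $\theta=\theta^a$ shows that $\theta^a$ is feasible in \eqref{eq:ds}. Hence $\|\wt\theta^a\|_1\le\|\theta^a\|_1$, and $\ell=\lambda_{a,n}(\|\wt\theta^a\|_1)$ lies between $\lambda_{a,n}(0)$ and $\lambda_{a,n}(\|\theta^a\|_1)$. Taking $\theta=\wt\theta^a$ in \eqref{eq:ds1} now gives $|(\Sigma(\theta^a-\wt\theta^a))_b|\le2\ell$ for $b\ne a$.

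The inverse of $(\sigma_{bk})_{b,k\ne a}$ has entries $d_{bk}-d_{ba}d_{ak}/d_{aa}$, so its absolute row sums are at most $B+B^2$. It follows that
\[
|\wt\theta^a-\theta^a|_\infty\le2(B+B^2)\ell\le t_n\ell .
\]
Thus no $b\notin\nb_a$ is selected. Since $t_n\ell=o(n^{-(1-\xi)/2})$, \eqref{eq:min} gives $|\theta_b^a|>2t_n\ell$ for $b\in\nb_a$, so every neighbor is selected. \qed

\subsection{Proof for Section~\ref{sec:ext}}

As in WP, we absorb the centering into the error. The empirically centered data matrix is $G+R'$, where $R'_{tk}=R_{tk}-\bar R_k-\bar G_k$ and bars denote column means. Given the exponent $q$ of either proof, choose $q'$ with $2q<2q'<\min\{1,\nu\}$. Since $\bar G_k\sim N(0,1/n)$,
\[
P(|\bar G_k|>n^{-q'})\le2\exp(-n^{1-2q'}/2).
\]
Together with Lemma~\ref{l:err}, this gives $|R'|_\infty\le3n^{-q'}\le\delta$ with high probability. That bound was the only property of $R$ used in either proof. \qed

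\end{document}
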